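\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}
\SetKwInput{KwInput}{Input}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Se}{\mathcal{S}_e}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\tp}{\widetilde p}
\newcommand{\tz}{\widetilde z}
\newcommand{\tw}{\widetilde w}
\DeclareMathOperator{\Gra}{Gra}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

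\title{A short proof of strong convergence for an inexact inertial\\ projective splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong convergence theorem of Alves, Navarro Caballero and Marcavillaca for inexact inertial projective splitting. The proof uses one elementary inequality twice. Evaluated at the next iterate, it shows that the residuals tend to zero. Evaluated on the graphs of the operators, it shows that a weak cluster point is a solution. No estimate on the gradients of the separators and no theorem on weak limits in monotone graphs is needed. The same inequality gives the iteration-complexity bounds, with constants no larger than the original ones, and it allows weaker conditions on the parameters.
\end{abstract}

\section{Introduction}\label{sec:int}

Projective splitting (PS) methods go back to Eckstein and Svaiter \cite{ES08,ES09}. They solve a monotone inclusion with several terms by projecting onto half-spaces that contain its primal-dual solutions. Later work has added
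(i) compositions with linear operators \cite{ACS14};
(ii) strong convergence \cite{ACS15}, through the construction of Haugazeau \cite{Hau68} (see also \cite{BC01,Com00,SS00});
(iii) block-iterative updates and forward steps \cite{CE18,JE22}; and
(iv) inertia and inexact resolvents \cite{AGM24,Mad26}.

\medskip

Alves, Navarro Caballero and Marcavillaca \cite{ACM25} combined Haugazeau's construction with two inertial terms and a relative-error criterion involving $\varepsilon$-enlargements. Their main theorem \cite[Theorem 3.13]{ACM25} says that the iterates converge strongly to the primal-dual solution nearest to the starting point. It is accompanied by a complexity estimate \cite[Theorem 3.14]{ACM25}. The convergence proof passes through a dozen auxiliary results, two of which rest on \cite{Alv22,ACM24}.

\medskip

The shortest related arguments we know are those of Alotaibi, Combettes and Shahzad \cite{ACS15} and of B\`ui and Combettes \cite[Theorem 4.8]{BC20}; see also the survey \cite{Com24} and the relative-error framework of Marcavillaca and Rold\'an \cite{MR26}. The results in \cite{ACS15,BC20} use points in the graphs of the operators, not of their enlargements, and so do not contain the theorem of \cite{ACM25}. The proofs in \cite{ACS15,ACM25,BC20} nevertheless follow a common plan. Once successive iterates are known to approach each other, it has three stages:
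\begin{enumerate}[label=(\arabic*)]
\item The separator is compared with its gradient, and the formula for the projection onto a half-space shows that the residuals vanish.
\item A closedness theorem shows that all weak cluster points are solutions. This is either Bauschke's theorem \cite{Bau09} in a composite form \cite{ACS14}, with its extension to enlargements \cite{Alv22}, or the maximal monotonicity of a primal-dual operator together with the weak-strong closedness of its graph.
\item The whole sequence is shown to converge weakly, and convergence of the norms then makes the convergence strong.
\end{enumerate}

In this paper, we replace stages (1) and (2) by two substitutions in a single inequality (Lemma \ref{lem:key}), whose proof is the expansion of a square followed by Cauchy--Schwarz. The enlargement parameters cancel in it, so we do not even need to know that they tend to zero. In place of stage (3) we reuse the inequality that controlled successive iterates, and one cluster point is enough. The complete proof consists of Lemma \ref{lem:basic}, Lemma \ref{lem:key} and the three steps of Theorem \ref{th:sconv}. From monotone operator theory it uses only the definitions.

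\medskip

Several ingredients are not new. The orthogonality in Lemma \ref{lem:basic}(b) underlies Spingarn's method \cite{Spi83} and is the reason why PS separators are affine \cite{ES09}. Writing monotonicity in terms of a quadratic form follows Simons \cite{Sim08}, and passing to the limit against a fixed point of the graph is Minty's classical device. The expanded form \eqref{eq:square} of the error criterion is due to Solodov and Svaiter \cite{SS01} and is also used in \cite{ACM25}. Inequality \eqref{eq:pyth} and its consequences are standard for Haugazeau-type methods \cite{ACS15,Com00,SS00}, and inertia is treated as a vanishing perturbation as in \cite[Remark 4.4]{BC20}. Our contribution is the double use of Lemma \ref{lem:key}, which makes these elementary facts sufficient.

\medskip

Section \ref{sec:gn} contains notation and a basic lemma. In Section \ref{sec:main} we recall the algorithm and prove its strong convergence and iteration-complexity. Section \ref{sec:var} treats a variant with less restricted parameters, and Section \ref{sec:conc} concludes.

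\section{Notation and basic results}\label{sec:gn}

\subsection{General notation}

All Hilbert spaces are real, and $\to$ and $\wto$ stand for strong and weak convergence. A set-valued map $T\colon\HH\tos\HH$ with graph $\Gra T$ is \emph{maximal monotone} when
\begin{align}\label{eq:max}
(a,b)\in\Gra T\quad\Longleftrightarrow\quad \inner{x-a}{y-b}\geq 0\ \text{ for all }(x,y)\in\Gra T.
\end{align}
For $\varepsilon\geq0$, its \emph{$\varepsilon$-enlargement} $T^{[\varepsilon]}$ is given by
\begin{align}\label{eq:enl}
b\in T^{[\varepsilon]}(a)\quad\Longleftrightarrow\quad \inner{x-a}{y-b}\geq-\varepsilon\ \text{ for all }(x,y)\in\Gra T.
\end{align}

Fix $n\geq2$, Hilbert spaces $\HH_0,\dots,\HH_{n-1}$ and $\HH_n\coloneqq\HH_0$, and bounded linear operators $G_i\colon\HH_0\to\HH_i$ ($1\leq i\leq n$) with $G_n=I$. Given $\gamma>0$, we equip $\HHH\coloneqq\HH_0\times\dots\times\HH_{n-1}$ with the inner product $\inner{\cdot}{\cdot}_\gamma$ whose norm is
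\[
\norm{p}_\gamma^2=\gamma\norm{z}^2+\sum_{i=1}^{n-1}\norm{w_i}^2,\qquad p=(z,w_1,\dots,w_{n-1}).
\]
To each such $p$ we attach $w_n\coloneqq-\sum_{i=1}^{n-1}G_i^*w_i$. Accents and superscripts on $p$ are inherited by $z,w_1,\dots,w_n$.

Let $\EE\coloneqq\HH_1\times\dots\times\HH_n$. The spaces $\EE$ and $\EE^2=\EE\times\EE$ carry the usual product inner products. We define a bounded linear operator $L\colon\HHH\to\EE^2$ and a quadratic form $q\colon\EE^2\to\R$ by
\begin{align}\label{eq:Lq}
Lp\coloneqq\big((G_1z,\dots,G_nz),(w_1,\dots,w_n)\big),\qquad q(x,y)\coloneqq\inner{x}{y}=\sum_{i=1}^n\inner{x_i}{y_i}.
\end{align}

\subsection{Basic results}

We take for granted the following textbook facts about Hilbert spaces (see, e.g., \cite{BC11}). Every bounded sequence has a weakly convergent subsequence. The norm is weakly lower semicontinuous. A nonempty closed convex set $C$ contains a unique point $P_C(x)$ nearest to $x$, and
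\begin{align}\label{eq:proj}
\inner{x-P_C(x)}{y-P_C(x)}\leq0\quad\text{for all }y\in C.
\end{align}

\begin{lemma}\label{lem:basic}
Let $T_i\colon\HH_i\tos\HH_i$ $(1\leq i\leq n)$ be maximal monotone and let
\begin{align}\label{eq:M}
M\coloneqq\{(x,y)\in\EE^2\mid y_i\in T_i(x_i),\ i=1,\dots,n\}.
\end{align}
Then, for all $u,v\in\EE^2$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $q(u+v)\leq q(u)+q(v)+\norm{u}\norm{v}$.
\item $q(Lp)=0$ for all $p\in\HHH$, and $p\mapsto q(v-Lp)$ is affine and continuous, hence weakly continuous.
\item $u\in M$ if and only if $q(v'-u)\geq0$ for all $v'\in M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=(a,b)$ and $v=(x,y)$. Then $q(u+v)=q(u)+q(v)+\inner{u}{(y,x)}$, and Cauchy--Schwarz gives (a). Since $q(Lp)=\inner{z}{\sum_{i=1}^nG_i^*w_i}=0$, the same expansion gives $q(v-Lp)=q(v)-\inner{Lp}{(y,x)}$, which proves (b). In (c), necessity follows by summing the inequalities in \eqref{eq:max}. If $u\notin M$, use \eqref{eq:max} to replace each pair $(a_i,b_i)\notin\Gra T_i$ by a pair $(x_i',y_i')\in\Gra T_i$ with $\inner{x_i'-a_i}{y_i'-b_i}<0$, and keep the other pairs. This produces $v'\in M$ with $q(v'-u)<0$.
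\end{proof}

\section{The strongly convergent inertial projective splitting algorithm}\label{sec:main}

The problem studied in \cite{ACM25} is to find $z\in\HH_0$ with
\begin{align}\label{eq:prob}
0\in\sum_{i=1}^nG_i^*T_i(G_iz),
\end{align}
under the following standing hypotheses:
\begin{itemize}
\item[A1.] Every $T_i\colon\HH_i\tos\HH_i$ is maximal monotone.
\item[A2.] Every $G_i\colon\HH_0\to\HH_i$ is linear and bounded, and $G_n=I$.
\item[A3.] Problem \eqref{eq:prob} has a solution.
\end{itemize}
We first recall the method. Strong convergence is proved in Subsection \ref{subsec:conv} and the complexity bounds in Subsection \ref{subsec:comp}.

\medskip
\noindent{\bf The extended-solution set.} With $M$ as in \eqref{eq:M}, this is
\[
\Se\coloneqq\{p\in\HHH\mid w_i\in T_i(G_iz),\ i=1,\dots,n\}=\{p\in\HHH\mid Lp\in M\}.
\]
The solutions of \eqref{eq:prob} are exactly the first components of points of $\Se$, so $\Se\neq\emptyset$. By Lemma \ref{lem:basic}(b) and (c), $\Se$ is defined by a family of continuous affine inequalities, and is therefore closed and convex (cf.\ \cite{ACS14}).

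\medskip
\noindent{\bf The separators.} Iteration $k$ of Algorithm \ref{alg:main} computes triples $(x_i^k,y_i^k,\varepsilon_i^k)$ and cuts with the function
\begin{align}\label{eq:sep}
\varphi_k(p)\coloneqq\sum_{i=1}^n\big(\inner{G_iz-x_i^k}{y_i^k-w_i}-\varepsilon_i^k\big),\qquad p\in\HHH.
\end{align}

\begin{algorithm}[ht]
\caption{The inexact inertial PS algorithm of \cite{ACM25} for problem \eqref{eq:prob}.}\label{alg:main}
\KwInput{$p^{-1}=p^0\in\HHH$, $\sigma\in[0,1)$ and $\gamma>0$.}
\For{$k=0,1,\dots$}{
Pick $\alpha_k,\beta_k\geq0$ and extrapolate:
\begin{align}\label{eq:ext}
\widehat p^{\,k}=p^k+\alpha_k(p^k-p^{k-1}),\qquad \tp^{\,k}=\widehat p^{\,k}+\beta_k(\widehat p^{\,k}-p^0).
\end{align}
For each $i=1,\dots,n$, pick $\lambda_i^k>0$ and find $\varepsilon_i^k\geq0$, $x_i^k\in\HH_i$ and $y_i^k\in T_i^{[\varepsilon_i^k]}(x_i^k)$ with
\begin{align}\label{eq:err}
\begin{aligned}
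&\norm{\lambda_i^ky_i^k+x_i^k-(G_i\tz^{\,k}+\lambda_i^k\tw_i^{\,k})}^2+2\lambda_i^k\varepsilon_i^k\\
&\hspace{3cm}\leq\sigma^2\big(\norm{G_i\tz^{\,k}-x_i^k}^2+\norm{\lambda_i^k(\tw_i^{\,k}-y_i^k)}^2\big).
\end{aligned}
\end{align}
Update $p^{k+1}=P_{H_k\cap W_k}(p^0)$, where
\[
H_k=\{p\in\HHH\mid\varphi_k(p)\leq0\},\qquad W_k=\{p\in\HHH\mid\inner{p^0-p^k}{p-p^k}_\gamma\leq0\}.
\]
}
\end{algorithm}

\noindent{\bf Additional notation.} Let $p^*\coloneqq P_{\Se}(p^0)$ and $d\coloneqq\norm{p^*-p^0}_\gamma$. Put
\[
v^k\coloneqq\big((x_i^k)_{i=1}^n,(y_i^k)_{i=1}^n\big),\qquad \varepsilon_k\coloneqq\sum_{i=1}^n\varepsilon_i^k,\qquad r_k\coloneqq\norm{L\tp^{\,k}-v^k},
\]
so that $\varphi_k(p)=-q(Lp-v^k)-\varepsilon_k$. This function is affine and continuous by Lemma \ref{lem:basic}(b). Finally, let
\[
Q_k\coloneqq\{v\in\EE^2\mid q(v-v^k)+\varepsilon_k\geq0\}.
\]
Summing \eqref{eq:enl} over $i$, and rewriting the definition of $H_k$, we get
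\begin{align}\label{eq:Q}
M\subseteq Q_k\qquad\text{and}\qquad H_k=\{p\in\HHH\mid Lp\in Q_k\}\supseteq\Se.
\end{align}

\noindent Two comments on Algorithm \ref{alg:main} are in order:
\begin{enumerate}[label=(\roman*)]
\item An exact resolvent step, with $\varepsilon_i^k=0$, makes the left side of \eqref{eq:err} zero. Admissible triples thus exist, and the results below hold for any choice of them.
\item The version in \cite{ACM25} also has a stopping test, and the theorems there concern runs that never stop. Each such run is a run of Algorithm \ref{alg:main}. The test plays no role in our proof; it is discussed in Remark \ref{rem:stop}.
\end{enumerate}

\subsection{Convergence analysis of Algorithm \ref{alg:main}}\label{subsec:conv}

We use the hypotheses of \cite{ACM25}, except that $\sum_k\beta_k^2<\infty$ is weakened to $\beta_k\to0$.

\begin{assumption}\label{assu:par}
\begin{enumerate}[label=\emph{(\alph*)}]
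\item There are constants $0<\underline\lambda\leq\overline\lambda$ with $\underline\lambda\leq\lambda_i^k\leq\overline\lambda$ for all $i$ and $k$.
\item The sequence $(\alpha_k)$ is bounded and $\beta_k\to0$.
\end{enumerate}
\end{assumption}

Set $\mu\coloneqq\frac12(1-\sigma^2)\min\{\underline\lambda,1/\overline\lambda\}>0$. Here is the inequality on which the analysis rests.

\begin{lemma}\label{lem:key}
Under \emph{Assumption \ref{assu:par}(a)}, at every iteration $k$,
\begin{align}\label{eq:key}
\mu r_k^2\;\leq\;\varphi_k(\tp^{\,k})\;\leq\;q(v-L\tp^{\,k})+r_k\norm{v-L\tp^{\,k}}\qquad\text{for all }v\in Q_k.
\end{align}
\end{lemma}

\begin{proof}
Put $a_i=G_i\tz^{\,k}-x_i^k$ and $b_i=\tw_i^{\,k}-y_i^k$. The first term in \eqref{eq:err} is $\norm{a_i+\lambda_i^kb_i}^2$. Expanding it and dividing by $2\lambda_i^k$, we obtain
\begin{align}\label{eq:square}
-\inner{a_i}{b_i}-\varepsilon_i^k\geq\frac{1-\sigma^2}{2}\Big(\frac{\norm{a_i}^2}{\lambda_i^k}+\lambda_i^k\norm{b_i}^2\Big)\geq\mu\big(\norm{a_i}^2+\norm{b_i}^2\big).
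\end{align}
The sum over $i$ is the first inequality in \eqref{eq:key}. For the second, apply Lemma \ref{lem:basic}(a) to $v-v^k=(v-L\tp^{\,k})+(L\tp^{\,k}-v^k)$:
\[
0\leq q(v-v^k)+\varepsilon_k\leq q(v-L\tp^{\,k})-\varphi_k(\tp^{\,k})+r_k\norm{v-L\tp^{\,k}}.\qedhere
\]
\end{proof}

\begin{theorem}[Strong convergence of Algorithm \ref{alg:main}]\label{th:sconv}
Suppose that \emph{A1--A3} and \emph{Assumption \ref{assu:par}} hold. Then \emph{Algorithm \ref{alg:main}} is well defined and $p^k\to p^*=P_{\Se}(p^0)$. In particular, $(z^k)$ converges strongly to the solution $z^*$ of \eqref{eq:prob}. Moreover,
\[
w_i^k\to w_i^*,\qquad x_i^k\to G_iz^*,\qquad y_i^k\to w_i^*\qquad(i=1,\dots,n).
\]
\end{theorem}

\begin{proof}
{\bf Step 1: the projections.} We have $\Se\subseteq W_0=\HHH$. If $\Se\subseteq W_k$, then the closed convex set $H_k\cap W_k$ contains $\Se\neq\emptyset$ by \eqref{eq:Q}. So $p^{k+1}$ exists, and $\Se\subseteq H_k\cap W_k\subseteq W_{k+1}$ by \eqref{eq:proj}. Thus the algorithm is well defined and $\Se\subseteq W_k$ for all $k$.

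Let $d_k\coloneqq\norm{p^k-p^0}_\gamma$. The inequality defining $W_k$ can be written as
\begin{align}\label{eq:pyth}
\norm{p-p^k}_\gamma^2\leq\norm{p-p^0}_\gamma^2-d_k^2.
\end{align}
Since $p^*$ and $p^{k+1}$ belong to $W_k$,
\begin{align}\label{eq:two}
\norm{p^*-p^k}_\gamma^2\leq d^2-d_k^2\qquad\text{and}\qquad\norm{p^{k+1}-p^k}_\gamma^2\leq d_{k+1}^2-d_k^2.
\end{align}
Hence $(d_k)$ is nondecreasing and bounded by $d$, and $p^{k+1}-p^k\to0$. By \eqref{eq:ext} and Assumption \ref{assu:par}(b),
\begin{align}\label{eq:inertia}
\tp^{\,k}-p^k=\alpha_k(1+\beta_k)(p^k-p^{k-1})+\beta_k(p^k-p^0)\to0.
\end{align}

{\bf Step 2: inequality \eqref{eq:key} at the next iterate.} As $p^{k+1}\in H_k$, we may take $v=Lp^{k+1}$ in \eqref{eq:key}. The term $q(L(p^{k+1}-\tp^{\,k}))$ is zero by Lemma \ref{lem:basic}(b), which leaves
\begin{align}\label{eq:res}
\mu r_k^2\leq\varphi_k(\tp^{\,k})\leq r_k\norm{L}\,\norm{p^{k+1}-\tp^{\,k}}_\gamma.
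\end{align}
By Step 1, $p^{k+1}-\tp^{\,k}\to0$. Therefore $r_k\to0$.

\medskip
{\bf Step 3: inequality \eqref{eq:key} on the graph.} The bounded sequence $(p^k)$ has a subsequence $p^{k_j}\wto\overline p$, and $\tp^{\,k_j}\wto\overline p$ by \eqref{eq:inertia}. Every $v\in M$ lies in all the sets $Q_k$. So Lemma \ref{lem:basic}(b), inequality \eqref{eq:key} and the boundedness of $(\tp^{\,k})$ give
\[
q(v-L\overline p)=\lim_j q(v-L\tp^{\,k_j})\geq-\lim_j r_{k_j}\norm{v-L\tp^{\,k_j}}=0\qquad\text{for all }v\in M.
\]
By Lemma \ref{lem:basic}(c), $\overline p\in\Se$. Consequently $d\leq\norm{\overline p-p^0}_\gamma\leq\lim_kd_k$, and the first inequality in \eqref{eq:two} yields $p^k\to p^*$.

Finally, $Lp^k\to Lp^*$ and $\norm{v^k-Lp^*}\leq r_k+\norm{L}\norm{\tp^{\,k}-p^*}_\gamma\to0$. Read componentwise, these are the remaining assertions.
\end{proof}

\begin{remark}\label{rem:stop}
The stopping test of \cite{ACM25} asks whether $x_i^k=G_ix_n^k$ for all $i$ and $\sum_{i=1}^nG_i^*y_i^k=0$. In that case the algorithm returns $p=(x_n^k,y_1^k,\dots,y_{n-1}^k)$. The test says precisely that $v^k=Lp$. Then $\varphi_k(\tp^{\,k})=-\varepsilon_k$ by Lemma \ref{lem:basic}(b), so \eqref{eq:square} forces $\varepsilon_k=0$. The inclusion $M\subseteq Q_k$ and Lemma \ref{lem:basic}(c) now show that $p\in\Se$.
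\end{remark}

\subsection{Iteration-complexity analysis of Algorithm \ref{alg:main}}\label{subsec:comp}

As in \cite{ACM25}, the quality of the triples at iteration $k$ is measured by $\norm{\sum_{i=1}^nG_i^*y_i^k}$, $\norm{x_i^k-G_ix_n^k}$ and $\varepsilon_k$. All three are controlled by \eqref{eq:res}. Let $\overline\alpha\coloneqq\sup_k\alpha_k$, $\overline\beta\coloneqq\sup_k\beta_k$, $\overline s\coloneqq\sum_k\beta_k^2$ and
\[
\Theta\coloneqq1+\overline\alpha(1+\overline\beta)+\sqrt{\overline s},\qquad
g\coloneqq\Big(1+\sum_{i=1}^{n-1}\norm{G_i}^2\Big)^{1/2},\qquad m\coloneqq\max\{1,1/\gamma\}.
\]

\begin{theorem}[Pointwise iteration-complexity of Algorithm \ref{alg:main}]\label{th:comp}
Suppose that \emph{A1--A3} and \emph{Assumption \ref{assu:par}} hold and that $\overline s<\infty$. For every $k\geq0$ there is $\ell\in\{0,\dots,k\}$ such that, for $i=1,\dots,n$, we have $y_i^\ell\in T_i^{[\varepsilon_i^\ell]}(x_i^\ell)$ and
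\[
\max\Big\{\Big\|\sum_{j=1}^nG_j^*y_j^\ell\Big\|,\ \norm{x_i^\ell-G_ix_n^\ell}\Big\}\leq\frac{g^2\sqrt m\,\Theta\,d}{\mu\sqrt{k+1}},\qquad
\varepsilon_\ell\leq\frac{\sigma^2}{1-\sigma^2}\,\frac{g^2m\,\Theta^2d^2}{\mu\,(k+1)}.
\]
\end{theorem}

\begin{proof}
Let $\delta_j\coloneqq\norm{p^{j+1}-\tp^{\,j}}_\gamma$. From \eqref{eq:two} we have $d_j\leq d$ and $\sum_j\norm{p^{j+1}-p^j}_\gamma^2\leq d^2$. The identity in \eqref{eq:inertia} and the triangle inequality in $\ell_2$ then give
\begin{align}\label{eq:l2}
\sum_{j=0}^\infty\delta_j^2\leq\Theta^2d^2.
\end{align}
Choose $\ell\leq k$ with $\delta_\ell\leq\Theta d/\sqrt{k+1}$. By Cauchy--Schwarz, $\norm{Lp}^2\leq g^2(\norm{z}^2+\sum_{i<n}\norm{w_i}^2)$, so $\norm{L}\leq g\sqrt m$. Hence \eqref{eq:res} yields
\[
r_\ell\leq g\sqrt m\,\delta_\ell/\mu\qquad\text{and}\qquad\varphi_\ell(\tp^{\,\ell})\leq g^2m\,\delta_\ell^2/\mu.
\]
Again by Cauchy--Schwarz, the vectors
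\[
\sum_{j=1}^nG_j^*y_j^\ell=\sum_{j=1}^nG_j^*(y_j^\ell-\tw_j^{\,\ell})\qquad\text{and}\qquad x_i^\ell-G_ix_n^\ell=(x_i^\ell-G_i\tz^{\,\ell})-G_i(x_n^\ell-\tz^{\,\ell})
\]
have norm at most $gr_\ell$. This proves the first bound. With $a_i,b_i$ as in \eqref{eq:square} at iteration $\ell$, dropping the first term in \eqref{eq:err} gives $\varepsilon_i^\ell\leq\frac{\sigma^2}{2}(\norm{a_i}^2/\lambda_i^\ell+\lambda_i^\ell\norm{b_i}^2)$. Summing over $i$ and using \eqref{eq:square}, we get $(1-\sigma^2)\varepsilon_\ell\leq\sigma^2\varphi_\ell(\tp^{\,\ell})$, which proves the second.
\end{proof}

\begin{remark}\label{rem:const}
Theorem \ref{th:comp} implies \cite[Theorem 3.14]{ACM25}. The bounds given there for the three quantities are, respectively,
\[
\frac{c\sqrt{\gamma\,\Omega}\,d}{\sqrt{k+1}},\qquad\frac{c\sqrt{\Omega}\,d}{\sqrt{k+1}},\qquad\frac{\sigma^2}{1-\sigma^2}\,\frac{c\,\Omega\,d^2}{k+1},
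\]
where $c=2nm\mu^{-1}\max_i\norm{G_i}^2$, $\Omega=(1+\overline\alpha)[(1+\overline\beta)A+\overline s]$ and $A=1+\overline\alpha(1+\overline\beta)$. Since $\norm{G_n}=1$, we have $g^2m/\mu\leq c/2$. Since $A\leq(1+\overline\alpha)(1+\overline\beta)$, we have $\Theta^2\leq2(A^2+\overline s)\leq2\Omega$. Also, $1/\sqrt m=\min\{1,\sqrt\gamma\}$. So our first bound is at most $1/\sqrt2$ times each of the first two above, and our bound on $\varepsilon_\ell$ is at most the third.
\end{remark}

\section{A variant with vanishing or unbounded proximal parameters}\label{sec:var}

To obtain $p^k\to p^*$, Step 3 needs $r_k\to0$ only along one subsequence. Assumption \ref{assu:par}(a) can therefore be replaced by a divergence condition, similar to that of Br\'ezis and Lions \cite{BL78} for the proximal point method. We also let the tolerance in \eqref{eq:err} be a number $\sigma_k\in[0,1)$ depending on $k$, and set
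\[
\mu_k\coloneqq\frac{1-\sigma_k^2}{2}\min_{1\leq i\leq n}\min\{\lambda_i^k,1/\lambda_i^k\}.
\]

\begin{proposition}\label{pro:var}
Suppose that \emph{A1--A3} hold, $(\alpha_k)$ is bounded, $\sum_k\beta_k^2<\infty$ and $\sum_k\mu_k^2=\infty$. Then $p^k\to p^*$.
\end{proposition}

\begin{proof}
Step 1 of Theorem \ref{th:sconv} and the estimate \eqref{eq:l2} do not involve $\sigma$ or $\lambda_i^k$. Inequalities \eqref{eq:key} and \eqref{eq:res} hold with $\mu_k$ in place of $\mu$, by the same proofs. Hence $\sum_k\mu_k^2r_k^2\leq\norm{L}^2\Theta^2d^2$, and so $r_k\to0$ along some subsequence. Carry out the first paragraph of Step 3 with $(k_j)$ extracted from this subsequence.
\end{proof}

For example, with a fixed tolerance one may take $\lambda_i^k=(k+1)^{t_i}$ for any $t_i\in[-\frac12,\frac12]$.

\section{Conclusions}\label{sec:conc}

We have reproved the strong convergence and iteration-complexity theorems of \cite{ACM25} from the definitions and basic Hilbert space facts. The set $Q_k$ contains both the image of the next iterate and the product of the graphs, and for this reason the one inequality \eqref{eq:key} serves both as the residual estimate and as the closedness argument. The forward-backward and Tseng variants in \cite[Section 4]{ACM25} are shown there to be instances of Algorithm \ref{alg:main}, so the proof applies to them as well.

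\end{document}
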